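# Stochastic Bandits with Hidden Manifold Structure: Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned action features are often noisy, high-dimensional images of a simpler set, and that set need not be a subspace. We study bandits in which each round offers $K$ actions, obtained by adding Gaussian noise in $\mathbb R^d$ to points of an unknown bounded set. Let the set be $m$-dimensional with smoothness $\beta$, and let the reward be linear in the unperturbed point. We show that in high dimension the minimax regret over $T$ rounds is $T^{(2m+2\beta)/(3m+4\beta)}+\sqrt{dT/K}$, capped at $T$, up to subpolynomial factors. The ambient dimension thus costs no more for a hidden manifold than for a hidden line. We also find the rate for arbitrary bounded rewards. With no regularity of either the set or the reward, it is $T^{3/4}(1+d/K)^{1/4}$. A polynomial-time algorithm attains these rates by learning from the actions it does not play. An algorithm that forgets those actions can be forced to have nearly linear regret.

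## 1. Introduction

In a stochastic linear bandit, an agent repeatedly picks an action described by a vector in $\mathbb R^d$ and receives a noisy linear reward. Its regret is the reward lost against an oracle that knows the environment. Optimistic algorithms have regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011), or $\tilde O(\sqrt{dT})$ with $K$ actions per round (Auer, 2002; Chu et al., 2011). Both bounds are vacuous once $d\ge T$, which can easily happen when a neural network supplies the features.

Lale et al. (2019) identified a resource that these algorithms waste. The agent sees only $T$ rewards, but it sees $KT$ actions. If the actions are perturbed points of a hidden subspace, principal component analysis (PCA) of all of them can locate it. Their paper closes with two problems. One is to replace the subspace by a manifold, such as the range of a generative model (Bora et al., 2017). The other is to avoid the intractable optimization inside their algorithm.

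Curvature changes the task. The mean reward of a perturbed action becomes nonlinear, even if the reward is linear in the true action. The hidden set may span every dimension, with no eigengap. The perturbation, of norm about $\sqrt d$, also swamps the distances that nearest-neighbor methods rely on.

**Contributions:** We solve both problems for Gaussian perturbations at a bounded signal-to-noise ratio. We give a polynomial-time algorithm, LIFT, and matching lower bounds. Up to factors $T^{o(1)}$ and the cap $T$, the minimax regret is as follows.

| True actions | Linear reward, $d\ge T^{2/3}$ | Any bounded reward, $d\ge T$ |
|---|---|---|
| dimension $m$, smoothness $\beta$ | $T^{\frac{2m+2\beta}{3m+4\beta}}+\sqrt{dT/K}$ | $T^{\frac{3m+2\beta}{4m+4\beta}}+T^{3/4}(d/K)^{1/4}$ |
| any bounded set | $T^{2/3}+\sqrt{dT/K}$ | $T^{3/4}(1+d/K)^{1/4}$ |

There are three main consequences.

1. The ambient dimension enters only through $d/K$, in a term that does not depend on the geometry.
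2. The intrinsic dimension causes no curse. Once $K\ge d$, the exponent is at most $3/4$ for every bounded set and every bounded reward function.
3. Unplayed actions are indispensable. For $d=K=T^2$ and a hidden line, LIFT has regret $T^{1/2+o(1)}$. Every algorithm that forgets the unplayed actions has worst-case regret $T^{1-o(1)}$.

These results concern exponents. The subpolynomial factors and the degree of the running time are large.

## 2. Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\|\cdot\|_r$ be the norm of $L^r(\gamma)$. An unadorned norm is Euclidean for vectors and tensors, and spectral for operators. We write $\|v\|_\Sigma^2=v^\top\Sigma v$. A subspace and its orthogonal projector share a symbol.

**Model:** In round $t\in[T]$ the agent sees a decision set $D_t$ of $K\ge2$ actions
$$\hat x_{t,i}=x_{t,i}+\psi_{t,i}.$$
It plays $\hat X_t\in D_t$, whose true action is $X_t$, and observes $r_t=f(X_t)+\eta_t$.

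**Assumption 1 (Actions).** All the $x_{t,i}$ and $\psi_{t,i}$ are independent. The $x_{t,i}$ have an unknown law $\nu$ on the ball of radius $B\ge1$. The perturbations are isotropic Gaussian with known variance, scaled so that $\psi_{t,i}\sim\gamma$.

**Assumption 2 (Rewards).** The unknown function $f$ is measurable, with $|f|\le1$ on the support of $\nu$. Given everything drawn before it, $\eta_t$ is centered and 1-sub-Gaussian.

The reward is *linear* if, in addition, $f(x)=\theta_*^\top x$ with $\|\theta_*\|\le1$.

The oracle knows $(\nu,f)$ and sees the same decision sets as the agent. With $g(y)=\mathbb E[f(x)\mid \hat x=y]$, the regret is
$$R_T=\sum_{t=1}^T\Big(\max_{y\in D_t}g(y)-g(\hat X_t)\Big).$$
For linear rewards, $g(y)=\theta_*^\top\mathbb E[x\mid\hat x=y]$. This posterior mean takes the place of the subspace projection in Lale et al. (2019), whose perturbations are bounded rather than Gaussian.

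For integers $m,\beta\ge1$, let $\mathcal M(m,\beta)$ consist of the laws in Assumption 1 that are carried by the image of a map $\Gamma:[0,1]^m\to\mathbb R^d$ whose partial derivatives of orders $0,\dots,\beta-1$ are bounded by $B$ and $B$-Lipschitz. Thus $\beta=1$ covers Lipschitz generators. The class $\mathcal M(m,0)$ contains every law in Assumption 1.

We use the following quantities:
$$n=KT,\quad \iota=\log\log n,\quad k=\lceil \iota^{-1/2}\log n\rceil,\quad s=\lceil\iota\log n\rceil,\quad \Lambda=n^{\iota^{-1/4}}=n^{o(1)},$$
$$L_x(y)=e^{x^\top y-\|x\|^2/2},\qquad q_u=\int u(x)L_x\,d\nu(x),\qquad p=q_1 .$$
An observed action has density $p$ with respect to $\gamma$, and $g=q_f/p$. Let $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$ be the eigenvalues of the kernel $e^{x^\top x'}=\int L_xL_{x'}\,d\gamma$ on $L^2(\nu)$.

Constants $C$ depend only on $B$, and on $m,\beta$ where these appear. We take $n$ larger than such a constant. We write $X\lesssim Y$ for $X\le C\Lambda^CY$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$, uniformly over instances. A property of $y$ holds *typically* if it fails on a set of negligible $\gamma$-measure. Since $\|p\|_2\le e^{B^2/2}$,
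$$\Pr(\hat x\in S)\le C\sqrt{\gamma(S)}.\tag{1}$$

## 3. Overview of LIFT

The inputs are $T$ and a rank $J$. We assume $d+J^2\le n$, since otherwise our bound is trivial. The algorithm builds a nonlinear feature map without using rewards. It then runs a linear bandit on those features, with confidence widths chosen by a convex program.

### 3.1 Warm-Up

The first $k+1$ rounds are played arbitrarily. The remaining rounds form epochs. An epoch that starts after $N$ rounds lasts $N$ rounds, or until time $T$. At its start, the $KN$ actions seen so far are split into $k+1$ batches of size $n'=\lfloor KN/(k+1)\rfloor$.

### 3.2 Subspace Estimation

Replace each batch action $y$ by $y+\mathrm i z$, with a fresh $z\sim\gamma$. The imaginary noise cancels the real noise in the expectation of every tensor power.

Put $V_0=\mathbb R$, $W_1=\mathbb R^d$, and $W_j=V_{j-1}\otimes V_1$ for $j\ge2$. For $j=1,\dots,k$, define $V_j$ as follows.

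1. For each action of batch $j$, let $\xi$ hold the coordinates of $W_j(y+\mathrm iz)^{\otimes j}$ in an orthonormal basis of $W_j$.
2. Let $\hat S_j$ be the batch average of $\operatorname{Re}(\xi\xi^\top)$.
3. Let $V_j\subseteq W_j$ be spanned by the top $J$ eigenvectors of $\hat S_j$. If $\dim W_j\le J$, take $V_j=W_j$.

For $w\in\mathbb C^d$, let $\chi(w)$ list the coordinates of $V_jw^{\otimes j}/\sqrt{j!}$ for $0\le j\le k$. It has $\bar J\le2kJ$ entries. No large tensor is ever stored, because $V_jw^{\otimes j}=V_j(V_{j-1}w^{\otimes(j-1)}\otimes V_1w)$.

Let $\hat c$ be the average of $\operatorname{Re}\chi(y+\mathrm iz)$ over the last batch. Draw $z_1,\dots,z_{n^2}\sim\gamma$ and set
$$F(y)=\frac1{n^2}\sum_l\operatorname{Re}\chi(y+\mathrm iz_l),\qquad \hat p=\hat c^\top F .$$
The features are $\phi(y)=F(y)/\hat p(y)$ if $\hat p(y)\ge1/\Lambda$ and $\|F(y)\|\le n/\Lambda$. Otherwise $\phi(y)=0$. Hence $\|\phi\|\le n$.

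### 3.3 Confidence Set Construction

A *cloud* is a list of $n^6$ points $Gv_1,\dots,Gv_{n^6}$. Here $G$ is a $d\times s$ standard Gaussian matrix, and the $v_i$ are independent and uniform on $\{\pm s^{-1/2}\}^s$. At the start of the epoch, draw $M=n^2$ independent clouds. Let $R_l$ have rows $\phi(y)^\top$ for the points $y$ of cloud $l$. For $\Theta\succeq0$, put
$$\Psi(\Theta)=\frac1M\sum_l\log\det\big(I+n^3R_l\Theta R_l^\top\big),\qquad b_\Theta(y)^2=\phi(y)^\top\Theta\phi(y)+n^{-3}.$$
Call $\Theta\succeq0$ an *envelope* for $\Sigma\succeq I$ if
$$\nabla\Psi(\Theta)=\frac1M\sum_lR_l^\top\big(n^{-3}I+R_l\Theta R_l^\top\big)^{-1}R_l\preceq\Sigma,\qquad \operatorname{tr}(\Theta\Sigma)\le2\Lambda.$$

There are layers $\ell=0,\dots,\lfloor\log_2n\rfloor$, with thresholds $\Delta_\ell=2^{-\ell}$. Each layer has a record $\mathcal T$ of rounds, which is emptied at the start of every epoch. Before each round, the layer computes
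$$\Sigma=\mu I+\sum_{\tau\in\mathcal T}\phi(\hat X_\tau)\phi(\hat X_\tau)^\top,\qquad \hat\vartheta=\Sigma^{-1}\sum_{\tau\in\mathcal T}r_\tau\phi(\hat X_\tau),\qquad \mu=\Lambda^5J,$$
and an envelope $\Theta$ for $\Sigma$. Its prediction is $\hat g_\ell=\hat\vartheta^\top\phi$, and its width is $w_\ell=\Lambda^4\sqrt J\,b_\Theta$.

### 3.4 Action Selection

We use the layered rule of Auer (2002). All actions of $D_t$ start out active. For $\ell=0,1,\dots$ in turn:

1. If some active action has $w_\ell>\Delta_\ell$, play it, add the round to the record of layer $\ell$, and end the round.
2. Otherwise, deactivate every action whose prediction $\hat g_\ell$ is more than $4\Delta_\ell$ below the best active prediction.

If no layer ends the round, play any active action.

## 4. Theoretical Analysis of LIFT

We first state the main result and the instance-wise bound behind it, and then describe the parts of the proof. Running time counts real arithmetic operations, Gaussian draws and eigendecompositions.

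**Theorem 1 (Minimax Regret).** Fix $B,m,c\ge1$ and $\beta\ge0$. Let $T\to\infty$ with $d,K\le T^c$. The minimax expected regret over $\nu\in\mathcal M(m,\beta)$ is as follows.

(a) For linear rewards and $d\ge T^{2/3}$, it is
$$T^{o(1)}\min\Big\{T,\ T^{\frac{2m+2\beta}{3m+4\beta}}+\sqrt{dT/K}\Big\}.$$

(b) For all rewards in Assumption 2 and $d\ge T$, it is
$$T^{o(1)}\min\Big\{T,\ T^{\frac{3m+2\beta}{4m+4\beta}}+T^{3/4}(d/K)^{1/4}\Big\}.$$

LIFT attains both rates in polynomial time.

From now on, $\alpha=1$ for linear rewards and $\alpha=1/2$ for general rewards.

**Theorem 2 (Regret Upper Bound of LIFT).** Under Assumptions 1 and 2, for all $d,K,T,J$, LIFT runs in time polynomial in $d$ and $n$, and
$$\mathbb ER_T\lesssim\sqrt{JT}+T\,\Upsilon^\alpha,\qquad\text{where}\quad\Upsilon=\lambda_{J+1}(\nu)+\sqrt{\frac{d+J^2}{KT}}.$$

On $\mathcal M(m,\beta)$ we have $\lambda_{J+1}(\nu)\le CJ^{-\kappa}$ with $\kappa=1+2\beta/m$ (Appendix D). The upper bounds in Theorem 1 then follow from the choice
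$$J=\big\lceil T^{1/(2\alpha\kappa+1)}\big\rceil.\tag{2}$$

If $\nu$ lies in a subspace of fixed dimension $m$, the degree-$k$ Taylor polynomial of the kernel has rank at most $J=\binom{m+k}m=n^{o(1)}$, and the remainder is negligible. Linear rewards then give regret $n^{o(1)}(\sqrt T+\sqrt{dT/K})$ for every $d$, with no eigengap.

### 4.1 Projection Error Analysis

Without an eigengap, the angles between estimated and true eigenspaces may stay large. We instead measure how well the features represent all the functions $q_u$ at once.

Let $F^*(y)=\mathbb E_z\chi(y+\mathrm iz)$ and $c_u=\int u\chi\,d\nu$. Let $\zeta$ be the least number such that, for all $u\in L^2(\nu)$,
$$\|q_u-c_u^\top F\|_2^2\le\zeta\|u\|_{L^2(\nu)}^2,\qquad\|\hat c-c_1\|^2\le\zeta,\qquad\int\|F-F^*\|^2d\gamma\le\zeta .$$

**Lemma 3 (Finite Sample Projection Error).** If $d+J^2\le n'$, then
$$\mathbb E\zeta\lesssim\lambda_{J+1}(\nu)+\sqrt{(d+J^2)/(KN)}.$$

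Only the first PCA takes place in dimension $d$. The others take place in dimension at most $J^2$. This is why curvature adds nothing to the dependence on $d$.

**Lemma 4 (Approximate Linearity).** Let $a^2=\operatorname{Var}_\nu f$, and suppose $\zeta\le\Lambda^{-5}$. There is a vector $\vartheta$ with $\|\vartheta\|\le C$ such that, typically,
$$|g-\vartheta^\top\phi|\le\epsilon:=\Lambda^5a\sqrt\zeta+1/n .$$
Moreover, for each unit vector $v$, typically $|v^\top\phi|\le2\Lambda^2$.

### 4.2 Projected Confidence Sets

Lemma 4 leaves a misspecified linear bandit. In general, misspecification $\epsilon$ costs about $\epsilon\sqrt J$ per round (Lattimore et al., 2020). Here $\epsilon$ can be $J^{-1/2}$, so that bound is useless. The factor $\sqrt J$ comes from the usual choice $\Theta=\Sigma^{-1}$, for which $\operatorname{tr}(\Theta\Sigma)=\bar J$. An envelope makes this trace $n^{o(1)}$.

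**Theorem 5 (Envelopes).** Outside an event of negligible probability over the clouds, the following statements hold.

(a) For every $\Sigma\succeq I$, a maximizer $\Theta^*(\Sigma)$ of $\Psi(\Theta)-\operatorname{tr}(\Theta\Sigma)$ over $\Theta\succeq0$ exists and is an envelope. An envelope can be found in time polynomial in $n$ and $\log\operatorname{tr}\Sigma$.

(b) If $\Theta$ is an envelope for $\Sigma$, then for every $\Theta'\succeq0$,
$$\gamma\big\{\phi^\top\Theta'\phi>\Lambda\operatorname{tr}(\Theta'\Sigma)\,b_\Theta^2\big\}<n^{-6}.$$

(c) If $I\preceq\Sigma_0\preceq\Sigma_1\preceq\cdots$, then $\sum_{t\ge1}\operatorname{tr}\big(\Theta^*(\Sigma_t)(\Sigma_t-\Sigma_{t-1})\big)\le\Lambda^2$.

The exceptional set in (b) depends on $\Theta'$. This is harmless, because the estimation error is fixed before the next decision set is drawn.

### 4.3 Regret Analysis

Call layer $\ell$ *reliable* if $\Delta_\ell\ge\Lambda^7\epsilon$.

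**Lemma 6 (Layers).** Condition on the features of an epoch, with $\zeta\le\Lambda^{-5}$. With probability at least $1-1/n$, both of the following hold throughout the epoch.

(a) Every layer $\ell$ records at most $\Lambda^{14}J/\Delta_\ell^2$ rounds.

(b) Every reliable layer satisfies $|\hat g_\ell-g|\le w_\ell+\epsilon$ on the current decision set.

This gives Theorem 2 with $\alpha=1/2$. For linear rewards, the perturbation also supplies a margin condition.

**Lemma 7 (Margin).** Let $f$ be linear, with $a>0$. The probability that the two largest values of $g$ on $D_t$ differ by at most $\Delta$ is at most $\Lambda^4\Delta/a^2$ plus a negligible term.

The error in Lemma 4 is about $a\sqrt\zeta$. It therefore costs about $(a\sqrt\zeta)^2/a^2=\zeta$ per round, whatever the unknown value of $a$.

## 5. Lower Bounds

Call an algorithm *forgetful* if its choice depends only on the current decision set, the previously played actions and their rewards, and its own random seed. OFUL (Abbasi-Yadkori et al., 2011) is an example.

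**Theorem 8 (Lower Bounds).** In the setting of Theorem 1, the following hold.

(a) Every algorithm has worst-case expected regret at least the minimum displayed in Theorem 1, divided by $O(\log^4n)$. The terms containing $d/K$ are already forced by laws carried by a line.

(b) If $d\ge\max\{K,T\log^3n\}$, every forgetful algorithm has expected regret $\Omega(T/\log^4n)$ for some linear reward and some law carried by a line.

One construction hides a single direction among $d$. The other reveals $\nu$ and hides $J$ reward signs. Appendix E treats them together.

## 6. Related Work

The closest work is Lale et al. (2019), from which we take the perturbed-action model and the idea of learning from unplayed actions. Dasarathy et al. (2026) study actions in an exact subspace with missing coordinates. They also describe gaps in the analysis of projections that change every round, and they freeze the representation within epochs, as we do. We use no theorem from either paper.

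Yun et al. (2017) and Kim et al. (2023) study bandits with noisy features against the same Bayesian oracle. Their guarantees against it concern Gaussian true features, for which $g$ is linear. Guan and Jiang (2018) and Reeve et al. (2018) treat noiseless contexts on a manifold, where the regret exponent tends to 1 as $m$ grows.

That measurement error can make prediction easier is known in low dimension (Carroll et al., 2009). Kim and Kim (2026) study semi-supervised regression with noisy covariates. The scale $(d/n)^{1/4}$ is familiar from finite Gaussian mixtures (Doss et al., 2023).

Several of our tools are borrowed. Recursive PCA of moment tensors is due to Liu and Li (2022) and Diakonikolas and Kane (2024), who use it for finite mixtures. Lemma 3 gives a gap-free analysis for arbitrary bounded laws, with the sharp dependence on $d$. Imaginary noise goes back to Stefanski (1989). The optimality condition for envelopes follows the pattern of Kiefer and Wolfowitz (1960). Klartag and Regev (2011) used hypercontractivity to show that random subspaces meet small sets. Margin conditions in bandits appear in Goldenshluger and Zeevi (2013).

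## 7. Conclusion

Unplayed actions can be used optimally, and in polynomial time, well beyond hidden subspaces. In high dimension the regret splits into a term set by the hidden geometry and a term set by $d/K$.

Theorem 2 holds for every $d$, but we have proved it tight only in the ranges of Theorem 1. Smaller $d$, a growing signal-to-noise ratio and non-Gaussian perturbations are not settled here.

## Appendix A. Gaussian Facts

Let $H_j(y)=\mathbb E_z(y+\mathrm iz)^{\otimes j}$ be the Hermite tensors. Tensor pairings are bilinear. Facts (G1) and (G2) are standard (Janson, 1997).

**(G1)** We have $L_x=\sum_j\langle x^{\otimes j},H_j\rangle/j!$, and Hermite tensors of different degrees are orthogonal in $L^2(\gamma)$. For a real tensor $A$ and independent $y,z\sim\gamma$,
$$\|\langle A,H_j\rangle\|_2^2\le j!\|A\|^2,\qquad\mathbb E|\langle A,(y+\mathrm iz)^{\otimes j}\rangle|^2\le2^jj!\|A\|^2,\qquad\mathbb E(x+y+\mathrm iz)^{\otimes j}=x^{\otimes j}.$$

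**(G2)** A polynomial $Q$ of degree $j$ satisfies $\|Q\|_r\le r^{j/2}\|Q\|_2$ for $r\ge2$. Two $\rho$-correlated standard Gaussian vectors both lie in a set $S$ with probability at most $\gamma(S)^{2/(1+|\rho|)}$.

Our parameters ensure that $(C\iota)^{Ck}$, $n^{C/\iota}$ and $\log^Cn$ are at most $\Lambda$ for each fixed $C$. They also ensure that $\Lambda^{-\iota/2}$ and $\sum_{j>k}B^{2j}/j!$ are negligible. This has two consequences.

**(G3)** If $Q$ has degree at most $k$ and $\|u\|_{L^2(\nu)}\le1$, then typically
$$|Q|\le\Lambda\|Q\|_2\qquad\text{and}\qquad|q_u-Q|\le\Lambda\big(\|q_u-Q\|_2+n^{-2}\big).$$
The first bound is Markov's inequality in $L^\iota$, with failure probability at most $(\iota^{k/2}/\Lambda)^\iota\le\Lambda^{-\iota/2}$. For the second, apply the first to the part of $q_u-Q$ of degree at most $k$. The remainder has negligible $L^2$ norm by (G1), so it is typically below $n^{-2}$.

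**(G4)** Typically $2/\Lambda\le p\le C\Lambda$. The upper bound follows from (G3). For the lower bound, Jensen's inequality gives $p(y)\ge\exp(y^\top\mathbb E_\nu x-B^2/2)$, and $(\log\Lambda)^2/\log n\to\infty$.

## Appendix B. Projection Error Analysis, Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $S_j=\mathbb E_\nu[x^{\otimes j}(x^{\otimes j})^\top]$, and let $D=d+J^2\ge\dim W_j$. Condition on the batches before batch $j$. By (G1), $\hat S_j$ is unbiased for $W_jS_jW_j$. Put $\delta_j=\|\hat S_j-W_jS_jW_j\|$.

*Step 1: concentration.* For a real unit vector $v$, Cauchy–Schwarz against $p$, followed by (G2) and (G1), gives
$$(\mathbb E|v^\top\xi|^\iota)^{2/\iota}\le C(4\iota)^jj!\le\Lambda j!.\tag{3}$$
Let $Z=\operatorname{Re}(\xi\xi^\top)$. Then $\|Z\|\le\|\xi\|^2$ and $\|Zv\|\le\|\xi\|\,|v^\top\xi|$. Hence
$$\|\mathbb EZ^2\|\le D(\Lambda j!)^2,\qquad\Big(\mathbb E\max_{l\le n'}\|Z_l\|^2\Big)^{1/2}\le n^{2/\iota}D\Lambda j!.$$
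For independent centered symmetric matrices $Y_l$ of size at most $D$, Tropp (2016, Theorem I) gives
$$\mathbb E\Big\|\sum_lY_l\Big\|\le C\sqrt{\log(2D)}\,\Big\|\sum_l\mathbb EY_l^2\Big\|^{1/2}+C\log(2D)\Big(\mathbb E\max_l\|Y_l\|^2\Big)^{1/2}.$$
Apply this to $Y_l=Z_l-\mathbb EZ_l$. Since $D\le n'$, we get $\mathbb E\delta_j\lesssim j!\sqrt{D/n'}$.

*Step 2: one truncation.* The nonzero eigenvalues of $S_j$ are those of the kernel $(x^\top x')^j$, which is dominated in the positive semidefinite order by $j!\,e^{x^\top x'}$. By Weyl's inequality and interlacing, every unit $A\in W_j$ orthogonal to $V_j$ satisfies
$$\mathbb E_\nu\langle A,x^{\otimes j}\rangle^2\le\lambda_{J+1}(\hat S_j)+\delta_j\le j!\,\lambda_{J+1}(\nu)+2\delta_j=:\sigma_j^2.$$

*Step 3: propagation.* For a tensor-valued function $U(x)$, define the norm
$$[U]=\sup_{\|A\|=1}\big(\mathbb E_\nu\langle A,U\rangle^2\big)^{1/2}.$$
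If $\|U'\|\le b$ pointwise, then $[U\otimes U']\le b[U]$. To see this, split $A$ into slices $A_i$ along the second factor and use $\langle A,U\otimes U'\rangle^2\le b^2\sum_i\langle A_i,U\rangle^2$. The same bound holds for $U'\otimes U$.

Let $e_j=[(I-V_j)x^{\otimes j}]$, so that $e_1\le\sigma_1$. For $j\ge2$,
$$I-V_j=(I-V_{j-1})\otimes I+V_{j-1}\otimes(I-V_1)+(W_j-V_j).$$
Therefore $e_j\le Be_{j-1}+B^{j-1}\sigma_1+\sigma_j$. By induction, $e_j\le2jB^{j-1}\max_{i\le j}\sigma_i$. Since $B^{2k}\le\Lambda$,
$$\mathbb E\sum_{j=1}^k\frac{e_j^2}{j!}\lesssim\mathbb E\sum_{i=1}^k\frac{\sigma_i^2}{i!}\lesssim\lambda_{J+1}(\nu)+\sqrt{D/n'}.$$

*Step 4: conclusion.* For $j\le k$, the degree-$j$ part of $q_u-c_u^\top F^*$ is $\langle\mathbb E_\nu[u(I-V_j)x^{\otimes j}],H_j\rangle/j!$. By Cauchy–Schwarz and (G1),
$$\|q_u-c_u^\top F^*\|_2^2\le\|u\|^2_{L^2(\nu)}\Big(\sum_{j=1}^k\frac{e_j^2}{j!}+\sum_{j>k}\frac{B^{2j}}{j!}\Big).$$
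Also $\|c_u\|\le e^{B^2/2}\|u\|_{L^2(\nu)}$. Fact (G1) gives $\mathbb E\int\|F-F^*\|^2d\gamma\le2^k\bar J/n^2$, and (3) gives $\mathbb E\|\hat c-c_1\|^2\le\Lambda\bar J/n'$. Both are $\lesssim\sqrt{D/n'}$. The triangle inequality and $n'\ge KN/(2k+2)$ finish the proof. ∎

**Proof of Lemma 4.** By (G1), $\|v^\top F^*\|_2\le\|v\|$, and hence $\|v^\top F\|_2\le2\|v\|$. Together with (G3), this proves the last claim. It also gives $\|p-\hat p\|_2\le3\sqrt\zeta$.

Let $\bar f=\mathbb E_\nu f$ and $u=f-\bar f$. By (G3), typically
$$|p-\hat p|\le\Lambda(3\sqrt\zeta+n^{-2}),\quad|q_u-c_u^\top F|\le\Lambda(a\sqrt\zeta+n^{-2}),\quad|q_u|\le\Lambda(Ca+n^{-2}),$$
and $\|F\|\le2\Lambda\bar J^{1/2}\le n/\Lambda$. With (G4), the first bound gives $\hat p\ge1/\Lambda$. So typically $\phi=F/\hat p$.

Take $\vartheta=\bar f\hat c+c_u$, which has norm at most $C$. Since $g=\bar f+q_u/p$, typically
$$|\vartheta^\top\phi-g|\le\frac{|c_u^\top F-q_u|}{\hat p}+\frac{|q_u|\,|p-\hat p|}{p\hat p}\le C\Lambda^4(a\sqrt\zeta+n^{-2})\le\epsilon.\qquad∎$$

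## Appendix C. Confidence Set Analysis, Proof of Theorem 5

*Clouds have small rank.* The map $v\mapsto F(Gv)$ is a polynomial of degree at most $k$ in $s$ variables. Each $\phi(y)$ is a scalar multiple of $F(y)$. Hence
$$\operatorname{rank}R_l\le\binom{s+k}k\le(C\iota^{3/2})^k\le\Lambda.\tag{4}$$

*Clouds meet small sets.* Let $\gamma(S)\ge n^{-6}$, and let $Z$ be the fraction of a cloud that lies in $S$. Then $\mathbb EZ=\gamma(S)$. Given $v_i$ and $v_j$, the points $Gv_i$ and $Gv_j$ are $\rho$-correlated with $\rho=v_i^\top v_j$. For $i\ne j$ we have $\mathbb Ee^{t|\rho|}\le2e^{t^2/2s}$. By (G2),
$$\frac{\mathbb EZ^2}{\gamma(S)^2}\le\frac1{n^6\gamma(S)}+\mathbb E\gamma(S)^{-2|\rho|}\le1+2n^{72/\iota}\le\frac\Lambda2 .$$
So a cloud meets $S$ with probability at least $(\mathbb EZ)^2/\mathbb EZ^2\ge2/\Lambda$.

Consider all sets $\{\phi^\top A\phi>c\}$, with $A$ symmetric and $c$ real. They are halfspaces in the $\bar J^2$ coordinates of $\phi\phi^\top$. On any $M$ clouds they therefore produce at most $\mathcal S=(Mn^6+1)^{\bar J^2+1}$ patterns of meeting and missing.

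By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the probability that some meeting frequency deviates from its mean by more than $1/\Lambda$ is at most $8\mathcal Se^{-M/(32\Lambda^2)}$. This is negligible, because $\bar J^2\le4k^2n$ and $M=n^2$. Outside this event,
$$\text{every such set with }\gamma\text{-measure at least }n^{-6}\text{ meets at least }M/\Lambda\text{ clouds.}\tag{5}$$

*Part (a).* A maximizer exists because $\Psi$ grows logarithmically. The first-order conditions on the positive semidefinite cone are
$$\nabla\Psi(\Theta^*)\preceq\Sigma,\qquad\operatorname{tr}(\Theta^*\Sigma)=\operatorname{tr}(\Theta^*\nabla\Psi(\Theta^*)).$$
The last trace is at most $\max_l\operatorname{rank}R_l\le\Lambda$.

For each $v$, the function $\Theta\mapsto v^\top\nabla\Psi(\Theta)v$ is convex and decreasing. The envelopes therefore form a convex set. It lies in a ball of radius $2\Lambda$, and it contains $\Theta^*+A$ whenever $0\preceq A\preceq I/\operatorname{tr}\Sigma$. Thus it contains a ball of radius $1/(2\operatorname{tr}\Sigma)$. An eigenvector computation finds a violated constraint, whose gradient gives a separating hyperplane. The ellipsoid method then finds an envelope in the stated time.

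*Part (b).* Put $X_l=R_l\Theta'R_l^\top$, $Y_l=n^{-3}I+R_l\Theta R_l^\top$ and $t_l=\operatorname{tr}(X_lY_l^{-1})$. Then $X_l\preceq t_lY_l$. Comparing diagonal entries shows that $\phi^\top\Theta'\phi\le t_lb_\Theta^2$ at every point of cloud $l$.

A cloud that meets the set in (b) therefore has $t_l>\Lambda\operatorname{tr}(\Theta'\Sigma)$. The average of the $t_l$ is $\operatorname{tr}(\Theta'\nabla\Psi(\Theta))\le\operatorname{tr}(\Theta'\Sigma)$. So fewer than $M/\Lambda$ clouds meet the set, and (5) proves the claim.

*Part (c).* Let $\Psi^*(\Sigma)\ge0$ be the maximum value in (a). Using $\Theta^*(\Sigma_t)$ as a candidate for $\Sigma_{t-1}$ gives
$$\Psi^*(\Sigma_{t-1})\ge\Psi^*(\Sigma_t)+\operatorname{tr}\big(\Theta^*(\Sigma_t)(\Sigma_t-\Sigma_{t-1})\big).$$
The sum in (c) is thus at most $\Psi(\Theta^*(\Sigma_0))$. We have $\|\Theta^*(\Sigma_0)\|\le\Lambda$ and $\|R_l\|^2\le n^8$. By (4), this value is at most $\Lambda\log(1+n^{11}\Lambda)\le\Lambda^2$. ∎

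## Appendix D. Regret Analysis, Proof of Theorem 2

Let $\mathbb E_{t-1}$ denote expectation given all that the agent has seen or drawn before $D_t$. For adapted $Z_\tau\in[0,H]$, each of the following holds for all $t$ with probability at least $1-e^{-L}$:
$$\sum_{\tau\le t}\mathbb E_{\tau-1}Z_\tau\le2\sum_{\tau\le t}Z_\tau+2HL,\qquad\sum_{\tau\le t}Z_\tau\le2\sum_{\tau\le t}\mathbb E_{\tau-1}Z_\tau+HL.\tag{6}$$
These follow from Ville's inequality and the bounds $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$.

**Proof of Lemma 6.** Fix clouds for which Theorem 5 holds, and fix a layer with threshold $\Delta\ge1/n$. Number the rounds from the start of the epoch. Let $\Sigma_t,\Theta_t,w_t$ be the layer's quantities before round $t$. Let $I_t$ indicate that it records round $t$, and put $\phi_t=\phi(\hat X_t)$. Each failure event below has probability $O(n^{-2})$, so a union bound covers all layers.

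*Part (a).* Define
$$\bar\Sigma_t=\mu I+\sum_{\tau\le t}\mathbb E_{\tau-1}[I_\tau\phi_\tau\phi_\tau^\top].$$
We first show that $\bar\Sigma_t\preceq2\Sigma_t$ for all $t$. Take an $n^{-4}$-net of the unit sphere, of size at most $(3n^4)^{\bar J}$. For each $v$ in the net, apply (6) to $I_\tau\min\{(v^\top\phi_\tau)^2,4\Lambda^4\}$.

The truncation changes each conditional mean negligibly. This follows from Lemma 4, from (1) applied to all $K$ actions, and from $\|\phi\|\le n$. Thus
$$v^\top(\bar\Sigma_t-\mu I)v\le2v^\top(\Sigma_t-\mu I)v+C\Lambda^4\bar J\log n.$$
Both matrices have norm at most $n^3$, so passing to all unit $v$ adds $O(1/n)$. The total additive term is at most $\mu$, which proves $\bar\Sigma_t\preceq2\Sigma_t$.

It follows that $\operatorname{tr}(\Theta_t\bar\Sigma_t)\le4\Lambda$. Apply Theorem 5(b) to the envelope $\bar\Theta_t=\Theta^*(\bar\Sigma_t)$, with $\Theta'=\Theta_t$. Outside a set of $\gamma$-measure at most $n^{-6}$, which is determined before $D_t$,
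$$w_t^2\le5\Lambda^{10}J(\phi^\top\bar\Theta_t\phi+n^{-3})\le5\Lambda^{10}J\,\phi^\top\bar\Theta_t\phi+\Delta^2/2 .$$
Here we used $J\le\sqrt n$. A recorded action has $w_t>\Delta$. So, by (1),
$$\mathbb E_{t-1}I_t\le\frac{10\Lambda^{10}J}{\Delta^2}\operatorname{tr}\big(\bar\Theta_t(\bar\Sigma_t-\bar\Sigma_{t-1})\big)+CKn^{-3}.$$
By Theorem 5(c), these terms sum to at most $10\Lambda^{12}J/\Delta^2+1$. The second bound in (6) now gives (a).

*Part (b).* By Lemma 4 and (1), every action offered in the epoch satisfies $|g-\vartheta^\top\phi|\le\epsilon$, except with negligible probability.

Given the past, $D_t$ and the agent's choice, $X_t$ has its posterior law. Hence $\tilde\eta_t=r_t-g(\hat X_t)$ is conditionally centered and $\sqrt2$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-n^{-2}$ and for all $t$,
$$\Big\|\sum_{\tau<t}I_\tau\tilde\eta_\tau\phi_\tau\Big\|^2_{\Sigma_t^{-1}}\le2\log\det(\Sigma_t/\mu)+8\log n\le C\bar J\log n .$$
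For a reliable layer, (a) gives $\epsilon^2|\mathcal T|\le J$. The noise, ridge and misspecification terms therefore satisfy
$$\|\hat\vartheta-\vartheta\|_{\Sigma_t}\le C\sqrt{\bar J\log n}+\sqrt\mu\,\|\vartheta\|+\epsilon\sqrt{|\mathcal T|}\le\Lambda^3\sqrt J .$$

Apply Theorem 5(b) with $\Theta'=(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top$, which is determined before $D_t$. By (1), with probability $1-O(n^{-2})$, every action in every round satisfies
$$|(\hat\vartheta-\vartheta)^\top\phi|\le\sqrt\Lambda\,\|\hat\vartheta-\vartheta\|_{\Sigma_t}\,b_{\Theta_t}.$$
The right side is at most $w_t$, which proves (b). ∎

**Proof of Lemma 7.** Let $e=\theta_*/\|\theta_*\|$. Differentiating $g=q_f/p$ gives $\partial_eg=\operatorname{Var}(f\mid y)/\|\theta_*\|$. Also,
$$\operatorname{Var}(f\mid y)=\frac1{2p^2}\iint(f(x)-f(x'))^2L_xL_{x'}\,d\nu\,d\nu\ \ge\ \frac{a^2}{p^2}\,e^{v^\top y-B^2}$$
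for a fixed $v$ with $\|v\|\le2B$. This is Jensen's inequality for the probability measure $(f(x)-f(x'))^2\,d\nu\,d\nu/(2a^2)$.

Thus $g$ increases strictly along $e$, and ties have probability zero. By (G4), the set
$$E=\{y:\partial_eg(y)\ge a^2/\Lambda^3,\ |e^\top y|\le\log n\}$$
has a complement of negligible measure.

Condition on the component of $\hat x$ orthogonal to $e$, and let $\pi$ be the conditional density of $\tau=e^\top\hat x$. Since $|(\log\pi)'(\tau)|\le|\tau|+B$, on $E$ we have $\pi(\tau)\le C\log n\int_\tau^\infty\pi$.

Fix a level $c$. On the line, the set $E\cap\{c\le g\le c+\Delta\}$ has length at most $\Lambda^3\Delta/a^2$. To the right of any of its points, $g\ge c$. Integrating over the line, and then over all lines, gives
$$\Pr\big(\hat x\in E,\ c\le g(\hat x)\le c+\Delta\big)\le\Lambda^4\Delta a^{-2}\Pr(g(\hat x)\ge c).$$
Apply this to each action of $D_t$, with $c$ the largest value of $g$ among the other actions. The $K$ probabilities on the right sum to 1. By (1), the probability that some action misses $E$ is negligible. ∎

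**Proof of Theorem 2.** The running time follows from Section 3.2 and Theorem 5(a).

Consider the epoch that starts after $N$ rounds. We claim that its expected regret is
$$\lesssim\sqrt{JN}+N\Big(\lambda_{J+1}(\nu)+\sqrt{(d+J^2)/(KN)}\Big)^\alpha.\tag{7}$$
This is trivial if $d+J^2>n'$. Otherwise, by Lemma 3 and Jensen's inequality, it suffices to show that the expected regret given the features is $\lesssim\sqrt{JN}+N\zeta^\alpha$. That bound is trivial if $\zeta>\Lambda^{-5}$.

In the remaining case, work on the event of Lemma 6. Its complement contributes at most 2 to the expected regret.

If a round passes a reliable layer $\ell$, all active predictions there have error at most $2\Delta_\ell$. By induction, the best action stays active, and every survivor is within $8\Delta_\ell$ of it. A round recorded in a reliable layer $\ell$ therefore loses at most $16\Delta_\ell$. Together these rounds lose at most
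$$\sum_\ell16\Delta_\ell\min\{N,\Lambda^{14}J/\Delta_\ell^2\}\lesssim\sqrt{JN}.$$

Every other round passes all reliable layers, and so loses at most $\Delta_*=16\Lambda^7\epsilon$. If no layer is reliable, this still holds, because then $\Delta_*>2$. Since $\Delta_*\lesssim a\sqrt\zeta+1/n$ and $a\le1$, this proves (7) for $\alpha=1/2$.

Now let $f$ be linear. If $a\sqrt\zeta\le1/n$, then $N\Delta_*\lesssim1$. Otherwise $\Delta_*\lesssim a\sqrt\zeta$. One of these rounds has positive loss only if its top two values differ by at most $\Delta_*$. By Lemma 7, its expected loss is at most $\Lambda^4\Delta_*^2/a^2\lesssim\zeta$, plus a negligible term. This proves (7) for $\alpha=1$.

Summing (7) over the doubling epochs, and adding $2(k+1)$ for the warm-up, proves the theorem. ∎

**Upper bounds in Theorem 1.** Let $\beta\ge1$. Since $\int L_xL_{x'}d\gamma=e^{x^\top x'}$, the derivatives of each fixed order of $x\mapsto L_x\in L^2(\gamma)$ are bounded on the ball, independently of $d$.

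Divide $[0,1]^m$ into cubes of side $O(J^{-1/m})$. On each cube, expand $v\mapsto L_{\Gamma(v)}$ to order $\beta-1$. With suitable constants, the Taylor coefficients span a subspace of dimension at most $J/2$, and $L_x$ lies within $CJ^{-\beta/m}$ of it for $\nu$-almost every $x$. When $\beta=0$ or $J$ is bounded, the zero subspace does the same job.

The $\lambda_i(\nu)$ are the eigenvalues of $\mathbb E_\nu[L_x\otimes L_x]$. Hence $\sum_{i>J/2}\lambda_i(\nu)\le CJ^{-2\beta/m}$, which gives $\lambda_{J+1}(\nu)\le CJ^{-\kappa}$.

The choice (2) satisfies $J^2\le4d$ in both cases of Theorem 1. Theorem 2 now yields
$$\mathbb ER_T\lesssim T^{\frac{\alpha\kappa+1}{2\alpha\kappa+1}}+T\big(d/(KT)\big)^{\alpha/2}.$$
Together with $R_T\le2T$, these are the stated rates. ∎

## Appendix E. Lower Bound Analysis, Proof of Theorem 8

**Instances.** Draw $\omega$ uniformly from $\{\pm1\}^D$, and put $\theta=\omega/\sqrt D$, padded with zeros to lie in $\mathbb R^d$. Let $\varsigma$ be a uniform sign, and let $h\le\log^{-2}n$. We use two families.

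- **Family I.** Here $D=d$, $x=\varsigma h\theta$ and $f(x)=b\varsigma$. Put $\delta=bh$.
- **Family II.** Here $D=J$, $x=\varsigma he_j$ for a uniform coordinate $j\in[J]$, and $f(x)=b\varsigma\omega_j$. Put $\delta=bh/\sqrt J$.

For general rewards take $b=1$. For linear rewards take $\theta_*=\theta$, which means $b=h$ in Family I and $b=h/\sqrt J$ in Family II. Rewards are $\pm1$ with mean $f(x)$.

In both families, $p\ge1/2$. The even Hermite parts of $q_f$ vanish, and the part of odd degree $j$ has $L^2$ norm $\delta h^{j-1}/\sqrt{j!}$. With $r=\log n$, (G2) gives
$$q_f(y)=\delta\big(\theta^\top y+\varrho(y)\big),\qquad\|\varrho\|_r\le\sum_{j\ge3}r^{j/2}h^{j-1}=o(1).\tag{8}$$

**The oracle.** It could play the first action $y$ when $\theta^\top y>0$, and the second action otherwise. Since $\int q_f\,d\gamma=0$, (8) shows that it earns at least $\delta(1/\sqrt{2\pi}-o(1))$ per round.

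**The agent.** Fix its random seed and a round. Let $\mathcal I$ be the mutual information between $\omega$ and the data used for its choice.

Let $A_i$ be the set of values of action $i$ for which that action is played, given the past and the other $K-1$ actions. The agent's expected reward is $\sum_i\mathbb E\int_{A_i}q_f\,d\gamma$. Given also $\omega$, action $i$ is played with probability at least $\gamma(A_i)/2$. So $\sum_i\mathbb E\gamma(A_i)\le2$. By Hölder's inequality, $\varrho$ contributes at most $2K^{1/r}\delta\|\varrho\|_r=o(\delta)$.

Write $\int_{A_i}y\,d\gamma=m_iv_i$, with $m_i\ge0$ and $\|v_i\|=1$. The Gaussian tail bound gives $m_i\le\sqrt{6\log n}\,\gamma(A_i)+n^{-3}$. If $i_*$ is the played index, the linear term in (8) contributes at most
$$\delta\big(2\sqrt{6\log n}\ \mathbb E|\theta^\top v_{i_*}|+n^{-2}\big).$$

The vector $v_{i_*}$ is a function of the agent's data. For a fixed unit vector $v$, we have $\mathbb Ee^{t|\theta^\top v|}\le2e^{t^2/2D}$. The Donsker–Varadhan inequality, optimized over $t$, therefore gives
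$$\mathbb E|\theta^\top v_{i_*}|\le\sqrt{2(\mathcal I+\log2)/D}.$$
Consequently,
$$(\mathcal I+1)\log n=o(D)\ \text{ uniformly over rounds}\quad\Longrightarrow\quad\mathbb ER_T\ge\delta T/3.\tag{9}$$

**Information.** We bound $\mathcal I$ by the average divergence from a reference law that does not depend on $\omega$. Under this law, rewards are fair signs. Actions have law $\gamma$ in Family I, and their true law in Family II.

In Family I, each action contributes at most $\|p\|_2^2-1=\cosh(h^2)-1\le h^4$. In either family, each reward contributes at most
$$\mathbb E\max_{y\in D_t}g(y)^2\le4K^{2/r}\|q_f\|_r^2\le C\delta^2\log n.$$
Thus $\mathcal I\le nh^4+CT\delta^2\log n$ in Family I, and $\mathcal I\le CT\delta^2\log n$ in Family II.

**Part (a).** In Family I, take $h=\min\{1,(d/n)^{1/4}\}/\log^2n$. The law is carried by a short segment, so it belongs to every $\mathcal M(m,\beta)$. We have $nh^4\le d/\log^8n$. We also have $T\delta^2\le d/\log^4n$, which for general rewards uses $d\ge T$. By (9),
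$$\mathbb ER_T\ge\frac{T\min\{1,(d/n)^{\alpha/2}\}}{3\log^4n}.$$

In Family II, take $J$ from (2), so that $J\le d$, and take $h=J^{-\beta/m}/\log^2n$. Place $2J$ disjoint smooth bumps of width of order $J^{-1/m}$ in $[0,1]^m$, with peak values $\pm he_j$. Their sum $\Gamma$ has all derivatives up to order $\beta$ bounded by $ChJ^{\beta/m}=o(1)$. So $\nu\in\mathcal M(m,\beta)$.

Here $\delta=(J^{-\kappa}/\log^4n)^\alpha$, and $T\delta^2\le J/\log^4n$. By (9),
$$\mathbb ER_T\ge\frac{T^{\frac{\alpha\kappa+1}{2\alpha\kappa+1}}}{C\log^4n}.$$
The larger of the two bounds proves (a). This also completes the proof of Theorem 1.

**Part (b).** Use Family I with linear rewards and $h=\log^{-2}n$. The data now consist of the played actions, their rewards and the current decision set. As the reference law, take independent Gaussian actions and fair signs.

Given $\omega$ and the earlier played actions and rewards, a played action has density at most $Kp$. Its divergence from $\gamma$ is at most
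$$\log K+\mathbb E\log p(\hat X_t)\le\log K+\log\big(K\|p\|_2^2\big)\le2\log K+1.$$
Each reward adds at most 1, and the current decision set adds at most $Kh^4$. Hence
$$\mathcal I\le T(2\log K+2)+Kh^4=O(d/\log^2n).$$
Now (9) gives $\mathbb ER_T\ge T/(3\log^4n)$. ∎
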